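# Incremental EM with one Markov transition per E step: nonasymptotic bounds without smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Perturbed Fast Incremental EM minimizes an average of $n$ negative log-likelihoods when the E step is approximated by simulation. Its error bound needs global Lipschitz and curvature conditions, iterates that stay in the domain of the M step, and moment bounds on the Monte Carlo errors. We analyze an incremental algorithm that needs none of these. It advances stored latent variables by single Markov transitions, and replaces the M step with an exact draw from a Gibbs distribution.

Suppose that the complete-data loss is convex in a $d$-dimensional parameter and that the penalized likelihood is bounded and integrable. Let $\Delta$ bound the normalized initial relative entropy. If the kernels contract relative entropy at rate $1/\tau$, then $O(\tau(n+d/\epsilon)\Delta/\epsilon)$ transitions give an $\epsilon$-stationary point in expectation. If they only have a spectral gap $1/\tau$, then $O(\tau(n+d/\epsilon)^2\Delta)$ transitions give one with probability $3/4$. Stationarity is measured by a risk-averse version of the gain of the M step, which controls the squared mean field in smooth models.

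For small $\epsilon/\Delta$, the first bound is optimal among simulation algorithms, up to a numerical constant. So is the second when, in addition, $n\ge d/\epsilon$ and $\tau\ge30$. In particular, the $n^{2/3}$ rate of the smooth theory cannot be kept in this generality. Biased kernels are also covered.

**Keywords:** Incremental Expectation Maximization · Markov chain Monte Carlo · Finite-sum optimization · Oracle complexity.

## 1 Introduction

Since Dempster et al. (1977), Expectation Maximization (EM) has been the usual tool for likelihood inference with latent variables. With $n$ independent examples and a complete likelihood in a curved exponential family, its E step averages $n$ posterior expectations. This paper addresses the case where $n$ is large and each posterior is accessible only through a Markov kernel.

Incremental EM (Neal and Hinton, 1998) refreshes a few expectations at a time. Adding a control variate gives Fast Incremental EM (FIEM), which brings the squared mean field below $\epsilon$ with $O(n^{2/3}/\epsilon)$ exact expectations (Karimi et al., 2019b; Fort et al., 2021). SPIDER-EM needs $O(\sqrt n/\epsilon)$ of them (Fort et al., 2020).

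Our starting point is the analysis of *Perturbed FIEM* (P-FIEM) by Fort, Gach and Moulines, in Theorem 16 and Proposition 17 of the working version of their 2021 paper. Initialization aside, their parameter choices amount to $O(n^{2/3}\epsilon^{-1}+\epsilon^{-2})$ simulations for unbiased approximations. For biased ones, such as Markov chain averages, they amount to $O(n^{2/3}\epsilon^{-3/2}+\epsilon^{-2})$. The 3P-SPIDER algorithm of Fort and Moulines (2023) has Monte Carlo complexity $O(\sqrt n\,\epsilon^{-2})$. Karimi et al. (2019a) and Gruffaz et al. (2024) allow one transition per iteration, under boundedness and Lipschitz conditions on a solution of the Poisson equation.

All these bounds rely on global smoothness, which fails for models as simple as a Gaussian with unknown variance. Kunstner et al. (2021) removed smoothness for exact batch EM. Le Priol et al. (2021) describe the obstacles that appear once the statistics are random.

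Our first contribution, Theorem 2, is an error bound for incremental EM with Markov kernels. Like the P-FIEM bound, it has an initialization term, a Monte Carlo term and a bias term. For a convex complete-data loss, it involves no Lipschitz, curvature or moment constant and no step size. The kernels need no burn-in and no continuity in the parameter. The theorem treats kernels that contract entropy and kernels with a spectral gap. It also gives a weaker conclusion for reversible kernels with no mixing property.

Our second contribution, Theorem 5, consists of matching lower bounds. For small $\epsilon/\Delta$, $n\ge d/\epsilon$ and $\tau\ge30$, the optimal number of transitions has order $\tau n\Delta/\epsilon$ under entropy contraction, and order $\tau n^2\Delta$ under a spectral gap. One algorithm attains both.

This generality has a price. The algorithm is not P-FIEM: it has no control variate, and its M step is sampled. For smooth models with unbiased draws and $n\gg1/\epsilon$, the P-FIEM bound remains smaller than the one given by Theorem 2. Section 3.2 makes the comparison in smooth models. Section 3.3 removes the dependence on $n$, for a bounded parameter set and a weaker criterion.

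The algorithm is a random-scan form of the replicated data augmentation of Doucet et al. (2002). A Langevin counterpart is studied under strong convexity by Akyildiz et al. (2025). The idea of deducing stationarity from entropy dissipation, without waiting for a chain to mix, comes from Balasubramanian et al. (2022) and Liu et al. (2024); see also Chewi and Wibisono (2026). Our first lower bound borrows from Arjevani et al. (2023) the idea of a hidden chain whose links are revealed with small probability.

**Notations.** We write $[n]^\star=\{1,\dots,n\}$, $a\wedge b$ and $a\vee b$ for the minimum and maximum, and $\dot f$ for a gradient. $\mathrm{KL}$ is the relative entropy. $\mathrm{TV}$ is the total variation distance, with values in $[0,1]$.

## 2 Incremental EM with a sampled M step

### 2.1 The finite-sum problem

The objective function is

$$F\stackrel{\rm def}{=}\frac1n\sum_{i=1}^nF_i,\qquad F_i(\theta)\stackrel{\rm def}{=}-\log\int_{\mathsf Z}e^{-\ell_i(z,\theta)}\tilde h_i(z)\,\mu(\mathrm dz),\qquad \ell_i(z,\theta)\stackrel{\rm def}{=}\mathsf R(\theta)-\langle s_i(z),\phi(\theta)\rangle. \tag{1}$$

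**A1.** *$\Theta\subseteq\mathbb R^d$ is a convex Borel set with non-empty interior, and $\mu$ is a $\sigma$-finite measure on a standard Borel space $\mathsf Z$. The functions $\mathsf R:\Theta\to\mathbb R$, $\phi:\Theta\to\mathbb R^q$, $s_i:\mathsf Z\to\mathbb R^q$ and $\tilde h_i\ge0$ are measurable. Each $F_i$ is finite, $F_\star\stackrel{\rm def}{=}\inf F>-\infty$, and $\int_\Theta e^{-nF}<\infty$.*

The posterior of example $i$ is $\pi_{i,\theta}(\mathrm dz)\propto e^{-\ell_i(z,\theta)}\tilde h_i(z)\mu(\mathrm dz)$. When the integrals exist, set $\bar s_i(\theta)=\int s_i\,\mathrm d\pi_{i,\theta}$ and $\bar s=n^{-1}\sum_i\bar s_i$. Define

$$\mathsf L(s,\theta)\stackrel{\rm def}{=}\mathsf R(\theta)-\langle s,\phi(\theta)\rangle,\qquad D(s,\theta)\stackrel{\rm def}{=}\mathsf L(s,\theta)-\inf_\Theta\mathsf L(s,\cdot).$$

EM moves from $\theta$ to a minimizer of $\mathsf L(\bar s(\theta),\cdot)$, so its M step gains $D(\bar s(\theta),\theta)$.

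**A2.** *One of the following conditions holds.*

*(a) Each $\ell_i(z,\cdot)$ is convex. In this case, set $d_N=d$.*

*(b) $\Theta$ is bounded, and there is $M>0$ such that $\ell_i(z,\theta'+t(\theta-\theta'))\le\ell_i(z,\theta')+tM$ for all $i,z,\theta,\theta'$ and $t\in[0,1]$. In this case, set $d_N=d\,(1+\log^+(NM/d))$.*

Condition (a) holds for exponential families in natural parameters with a convex penalty. It does not make $F$ convex. Condition (b) covers non-convex Lipschitz losses, and convex losses with oscillation at most $M$.

### 2.2 Description of the algorithm

Keep $m$ copies of each latent variable. This gives $N=mn$ *sites*, and site $j$ belongs to example $i(j)$. For $\mathbf z\in\mathsf Z^N$, set

$$S(\mathbf z)\stackrel{\rm def}{=}\frac1N\sum_{j=1}^Ns_{i(j)}(z_j),\qquad \rho_s(\mathrm d\theta)\propto e^{-N\mathsf L(s,\theta)}\,\mathbb 1_\Theta(\theta)\,\mathrm d\theta. \tag{2}$$

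Let $P_{i,\theta}$ be Markov kernels on $\mathsf Z$, jointly measurable in $\theta$ and the starting point.

> **Data:** $K_{\max}$, $m$, a batch size $b\in[N]^\star$, initial distributions $\chi_1,\dots,\chi_n$.
>
> **Result:** the sequence $\theta^k$, $k=0,\dots,K_{\max}$.
>
> Draw $Z_j^0\sim\chi_{i(j)}$ independently, set $\widehat S^0=S(\mathbf Z^0)$ and draw $\theta^0\sim\rho_{\widehat S^0}$.
>
> **for** $k=0,\dots,K_{\max}-1$ **do**
> - Draw a uniform subset $\mathcal B_{k+1}$ of $b$ sites.
> - For $j\in\mathcal B_{k+1}$, draw $Z_j^{k+1}\sim P_{i(j),\theta^k}(Z^k_j,\cdot)$ independently. Leave the other sites unchanged.
> - Set $\widehat S^{k+1}=\widehat S^k+N^{-1}\sum_{j\in\mathcal B_{k+1}}\big(s_{i(j)}(Z_j^{k+1})-s_{i(j)}(Z_j^k)\big)$.
> - Draw $\theta^{k+1}\sim\rho_{\widehat S^{k+1}}$.
>
> **Algorithm 1:** Incremental EM with a sampled M step

Every draw uses fresh randomness. If $\rho_s$ cannot be normalized, the algorithm picks an arbitrary point. This has probability zero whenever the bounds below are finite. In conjugate models, $\rho_s$ is a standard distribution (see Section 4). We measure the cost by the number of transitions, $Q\stackrel{\rm def}{=}bK_{\max}$.

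### 2.3 Case of Markov chain approximations

We use two alternative conditions on the kernels.

**A3.** *There are measurable functions $r:\Theta\to[0,1]$ and $\eta_i:\Theta\to[0,\infty)$ such that, whenever $\mathrm{KL}(\nu\|\pi_{i,\theta})<\infty$,*

$$\mathrm{KL}(\nu P_{i,\theta}\|\pi_{i,\theta})\le(1-r(\theta))\,\mathrm{KL}(\nu\|\pi_{i,\theta})+\eta_i(\theta).$$

*Set $\eta=n^{-1}\sum_i\eta_i$.*

**A4.** *$P_{i,\theta}$ leaves $\pi_{i,\theta}$ invariant. There is $\tau\ge1$ such that $\|P_{i,\theta}f\|^2\le(1-1/\tau)\|f\|^2$ in $L^2(\pi_{i,\theta})$, for all $i$, $\theta$ and centered $f$.*

Exact draws satisfy A3 with $r=1$ and $\eta=0$. Draws from an approximate posterior $\tilde\pi_{i,\theta}$ satisfy it with $r=1$ and $\eta_i=\mathrm{KL}(\tilde\pi_{i,\theta}\|\pi_{i,\theta})$. An invariant kernel with $P_{i,\theta}(z,\cdot)\ge r(\theta)\pi_{i,\theta}$ satisfies it with $\eta=0$, by convexity and data processing. For smooth targets with a log-Sobolev inequality, the unadjusted Langevin kernel satisfies it with $\eta>0$ (Vempala and Wibisono, 2019). Condition A4 is the usual spectral gap condition.

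### 2.4 A measure of stationarity

Under A1 and A2, $F$ need not be differentiable. We therefore use

$$\mathcal G(\theta)\stackrel{\rm def}{=}\sup_{\theta'\in\Theta}G(\theta,\theta'),\qquad G(\theta,\theta')\stackrel{\rm def}{=}-\frac1n\sum_{i=1}^n\log\int e^{\ell_i(z,\theta')-\ell_i(z,\theta)}\,\pi_{i,\theta}(\mathrm dz). \tag{3}$$

This is the gain of the M step, with each posterior mean $\mathbb E[X]$ replaced by its risk-averse version $-\log\mathbb E[e^{-X}]$. As a partial supremum of a Borel function, $\mathcal G$ is universally measurable.

**Proposition 1.** *Assume A1. Let $\theta$ be such that each $\|s_i\|$ has a finite exponential moment under $\pi_{i,\theta}$.*

1. *We have $0\le\mathcal G(\theta)\le D(\bar s(\theta),\theta)$.*
2. *Under A2(a), $\mathcal G(\theta)=0$ if and only if $\theta$ minimizes $\mathsf L(\bar s(\theta),\cdot)$, that is, $\theta$ is a fixed point of EM.*
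3. *If $\theta$ is an interior point at which $\phi$ and $\mathsf R$ are differentiable, then $\mathcal G(\theta)=0$ implies $\dot F(\theta)=0$.*

The proof is in Section 5.1. Section 3.2 gives a quantitative link with the mean field.

## 3 Nonasymptotic bounds

### 3.1 A general result on the error rate

The initial free energy is $\mathcal F(\theta)\stackrel{\rm def}{=}F(\theta)+n^{-1}\sum_i\mathrm{KL}(\chi_i\|\pi_{i,\theta})$. Fix a probability density $g$ on $\Theta$ for which $g\mathcal F$ and $g\log g$ are integrable; we assume that one exists. It is used only in the analysis. Set

$$\Delta_N\stackrel{\rm def}{=}\int g\mathcal F+\frac1N\int g\log g+\frac1N\log\int e^{-NF}. \tag{4}$$

Since $N\ge n$,

$$\Delta_N\le\int g\mathcal F-F_\star+\frac1N\Big(\int g\log g+\log\int e^{-n(F-F_\star)}\Big).$$

Thus $\Delta_N$ is bounded in $N$ and plays the role of the initial optimality gap. If $\Theta$ is bounded and $g$ is uniform, the last term is non-positive.

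From now on, $K$ is uniform on $\{0,\dots,K_{\max}-1\}$ and independent of the run. We denote by $\nu_i^k$ the conditional distribution of $Z^k_j$ given $\theta^k$, averaged over the $m$ sites $j$ of example $i$.

**Theorem 2.** *Assume A1 and A2, and consider Algorithm 1.*

1. *Under A3, for any $\tau\ge1$,*
$$\mathbb E\big[(1\wedge\tau r(\theta^K))\,\mathcal G(\theta^K)\big]\le\frac{\tau N\Delta_N}{Q}+\frac{d_N}N+\tau\,\mathbb E[\eta(\theta^K)]. \tag{5}$$
2. *Under A4, for any $\epsilon>0$,*
$$\mathbb P\big(\mathcal G(\theta^K)>\epsilon\big)\le\frac{2d_N+1}{N\epsilon}+\sqrt{\frac{\tau N^2\Delta_N}{Q}}. \tag{6}$$
3. *If each $P_{i,\theta}$ is reversible with respect to $\pi_{i,\theta}$, then*
$$\frac1n\sum_{i=1}^n\mathbb E\big[\mathrm{KL}(\nu_i^K\|\nu_i^KP^2_{i,\theta^K})\big]\le\frac{N\Delta_N}Q,\qquad\mathbb E\big[D(\widehat S^K,\theta^K)\big]\le\frac{d_N}N. \tag{7}$$

The proof is in Section 5.3. Its Lyapunov function is the relative entropy of the joint law of the parameter and the sites.

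We now choose the design parameters under A2(a). If $r\ge1/\tau$, the weight in (5) equals one. When also $\eta=0$, we obtain $\mathbb E[\mathcal G(\theta^K)]\le\epsilon$ with

$$m=\Big\lceil\frac{2d}{n\epsilon}\Big\rceil,\qquad Q\ge\frac{2\tau\Delta_N}\epsilon\Big(n+\frac{2d}\epsilon\Big). \tag{8}$$

In particular, one chain per example is enough when $n\ge2d/\epsilon$. Under A4, we obtain $\mathcal G(\theta^K)\le\epsilon$ with probability at least $3/4$ with

$$m=\Big\lceil\frac{24d}{n\epsilon}\Big\rceil,\qquad Q\ge64\,\tau\Delta_N\Big(n+\frac{24d}\epsilon\Big)^2. \tag{9}$$

These costs do not depend on $b$, so large batches reduce the number of M steps at no cost in transitions, up to rounding.

Item 3 applies even when the chains remain trapped in modes of the posteriors. It says that the distributions $\nu_i^K$ are almost invariant under two transitions. Since $D$ is convex in $s$, it also says that $\theta^K$ almost solves the M step for the statistic $n^{-1}\sum_i\int s_i\,\mathrm d\nu_i^K$, whenever this statistic exists.

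### 3.2 Error rates for smooth models

The next condition keeps only part of the regularity assumed by Fort et al. (2021). It omits their upper spectral bound $v_{\max}$ and their Lipschitz condition on $\dot V$.

**A5.** *The $F_i$ are finite. For every $s\in\mathbb R^q$, $\mathsf L(s,\cdot)$ has a unique minimizer $\mathsf T(s)$. The map $\Phi=\phi\circ\mathsf T$ is continuously differentiable, with a symmetric Jacobian whose eigenvalues are at least $v_{\min}>0$. Each $\bar s_i\circ\mathsf T$ is $L_i$-Lipschitz, and $V=F\circ\mathsf T$ is bounded below.*

Let $h(s)=\bar s\circ\mathsf T(s)-s$ be the mean field, and set $\bar L=n^{-1}\sum_iL_i$ and $L_{\max}=\max_iL_i$.

Under A5, $\Phi$ is a bijection of $\mathbb R^q$. We run Algorithm 1 in the natural parameter $\varphi\in\mathbb R^q$, with the losses

$$\ell_i(z,\varphi)=\mathsf R\circ\mathsf T\circ\Phi^{-1}(\varphi)+\|\varphi\|/N-\langle s_i(z),\varphi\rangle. \tag{10}$$

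The posteriors at $\varphi$ are those of the original model at $\mathsf T\circ\Phi^{-1}(\varphi)$. Section 5.4 shows that (10) satisfies A1 and A2(a), so no convexity or integrability is required of the original model. Denote the iterates by $\varphi^k$, and set $\sigma^k=\Phi^{-1}(\varphi^k)$.

**Proposition 3** (following Theorem 2)**.** *Assume A5, and let $\Delta_N$ be computed for the model (10).*

1. *Under A3 with $r\ge1/\tau$,*
$$\mathbb E\big[\|h(\sigma^K)\|^2\big]\le\frac2{N^2}+\frac{4(1+\bar L)}{v_{\min}}\Big(\frac{\tau N\Delta_N}Q+\frac qN+\tau\,\mathbb E[\eta(\varphi^K)]\Big).$$
2. *Under A4,*
$$\mathbb E\big[\|h(\sigma^K)\|\big]\le\frac1N+\sqrt{\frac{2q}{v_{\min}N}}+\sqrt{\frac{2L_{\max}(8\Delta_N+5)}{v_{\min}}\cdot\frac{\tau N\Delta_N}Q}.$$

*Moreover, $\Delta_N$ is bounded in $N$ if $g$ has a first moment.*

Fix the model constants and $\tau$, and take $\eta=0$. Then $O(n/\epsilon+\epsilon^{-2})$ transitions give $\mathbb E\|h\|^2\le\epsilon$ in item 1, and $(\mathbb E\|h\|)^2\le\epsilon$ in item 2.

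This order is no larger than the biased P-FIEM count when $n\le\epsilon^{-3/2}$. It is no larger than the 3P-SPIDER count when $n\le\epsilon^{-2}$. For $n=1/\epsilon$, the three orders are $\epsilon^{-2}$, $\epsilon^{-13/6}$ and $\epsilon^{-5/2}$. The hypotheses on the samplers differ: those two analyses assume bias and variance bounds for Monte Carlo sums, whereas A3 and A4 concern one transition.

### 3.3 A rate that does not depend on $n$

We now weaken the criterion by averaging over the examples inside the logarithm:

$$\mathcal G^\circ(\theta)\stackrel{\rm def}{=}\sup_{\theta'\in\Theta}\ -\log\Big(\frac1n\sum_{i=1}^n\int e^{\ell_i(z,\theta')-\ell_i(z,\theta)}\,\pi_{i,\theta}(\mathrm dz)\Big)\le\mathcal G(\theta).$$

Let $\mathcal U$ be the uniform distribution on $\Theta$, and set $\Delta^\circ=\int\mathcal F\,\mathrm d\mathcal U-n^{-1}\sum_i\inf F_i$.

**Proposition 4** (following Theorem 2)**.** *Assume A1, A2(b), and A3 with $r\ge1/\tau$ and $\eta=0$. Let $N$ be any positive integer. Run Algorithm 1 with $i(1),\dots,i(N)$ drawn once, independently and uniformly in $[n]^\star$. Then*

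$$\mathbb E[\mathcal G^\circ(\theta^K)]\le\frac{\tau N\Delta^\circ}Q+\frac dN\Big(1+\log^+\frac{NM}d\Big).$$

*If moreover $\Theta$ is compact and each $\ell_i(z,\cdot)$ is $\Gamma$-Lipschitz and $\varkappa$-strongly convex, then*

$$\mathcal G^\circ(\theta)\ge\frac12\Big(1\wedge\frac{\varkappa}{2\Gamma^2}\Big)D(\bar s(\theta),\theta).$$

The resulting cost is $O(\tau d\Delta^\circ\epsilon^{-2}\log(2+M/\epsilon))$ for every $n$. The proof is in Section 5.5.

### 3.4 Lower bounds

A *simulation algorithm* knows $n$, $\Theta$, $\phi$ and $\mathsf R$, and draws from the $\chi_i$ for free. In one *call*, it selects $i$, $\theta$ and a previously obtained state of example $i$, and receives a new state drawn from $P_{i,\theta}$. It observes a state $z$ only through $s_i(z)$. It may be randomized and adaptive, and it returns $\hat\theta\in\Theta$ after at most $Q$ calls. This class contains Algorithm 1, as well as P-FIEM when its approximations are averages along these chains.

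**Theorem 5.** *There is a numerical constant $c>0$ with the following property. Let $n,d\ge1$, $\tau\ge1$ and $0<\epsilon\le c\Delta$, and fix a simulation algorithm. In each case below, there is a model on $\Theta=[0,1]^d$ that satisfies A1, A2(a), $\sup\mathcal F-F_\star\le\Delta$ and the stated conclusion.*

1. *If $Q\le c\,\tau(n+d/\epsilon)\Delta/\epsilon$: A3 holds with $r=1/\tau$ and $\eta=0$, and $\mathbb E[\mathcal G(\hat\theta)]>\epsilon$.*
2. *For any $Q$: A3 holds with $r=1/\tau$ and $\tau\eta\le\epsilon/c$, and $\mathbb E[\mathcal G(\hat\theta)]>\epsilon$.*
3. *If $\tau\ge30$, $n\epsilon\ge1$ and $Q\le c\,\tau n^2\Delta$: A4 holds, and $\mathbb P(\mathcal G(\hat\theta)>\epsilon)\ge3/8$.*

These models have $\Delta_N\le\Delta$ for the uniform density $g$. Item 1 therefore matches (8) in all five parameters. Item 2 shows that the bias term in (5) has the right order. Item 3 matches (9) when $n\ge d/\epsilon$.

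In item 1, the dimension $q$ of the statistic is exponential in $\Delta/\epsilon$; Theorem 2 does not depend on $q$. In item 3, the difficulty comes from one badly initialized chain whose index is unknown. The proof is in Section 5.6.

## 4 Example: nonlinear mixed effects

Let the random effect $z\in\mathbb R^p$ have distribution $\mathcal N_\theta=\mathcal N(\Omega^{-1}\xi,\Omega^{-1})$, where $\theta=(\xi,\Omega)$ and $\Omega$ is positive definite. Let $\tilde h_i(z)\in(0,1]$ be the likelihood of observation $i$ given $z$. For some $\lambda>0$, take

$$\ell_i(z,\theta)=-\log\mathcal N_\theta(z)+\lambda\,\mathrm{KL}(\mathcal N(0,\mathrm I)\|\mathcal N_\theta).$$

The statistic is $(z,zz^T)$. The M step at $s=(s^{(1)},s^{(2)})$ exists only if

$$s^{(2)}+\lambda\mathrm I-\frac{s^{(1)}(s^{(1)})^T}{1+\lambda}$$

is positive definite. Hence A5 fails. The P-FIEM update subtracts stored statistics, so nothing keeps it in this set.

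On the other hand, $\ell_i(z,\cdot)$ is convex. The function $F$ dominates the non-negative penalty, and $e^{-nF}$ is dominated by a multiple of a normal–Wishart density. So A1 and A2(a) hold with $d=p+p(p+1)/2$, and $\rho_s$ is normal–Wishart.

The independence Metropolis kernel with proposal $\mathcal N_\theta$ satisfies $P_{i,\theta}(z,\cdot)\ge(\int\tilde h_i\,\mathrm d\mathcal N_\theta)\,\pi_{i,\theta}$. Thus (5) applies with $\eta=0$ and $r(\theta)=\min_i\int\tilde h_i\,\mathrm d\mathcal N_\theta$. If $\tilde h_i\ge1/\tau$ for all $i$, then (8) applies.

## 5 Proofs

We use the chain rule, data processing and joint convexity of relative entropy. We also use the Donsker–Varadhan inequality: if $\mathrm{KL}(\nu\|\pi)<\infty$ and $\int e^Y\mathrm d\pi<\infty$, then $Y^+$ is $\nu$-integrable and

$$\int Y\,\mathrm d\nu\le\mathrm{KL}(\nu\|\pi)+\log\int e^Y\mathrm d\pi. \tag{11}$$

For given $\theta,\theta'$, we write $X_i(z)=\ell_i(z,\theta)-\ell_i(z,\theta')$. We also set $A_i(\varphi)=\log\int e^{\langle s_i,\varphi\rangle}\tilde h_i\,\mathrm d\mu$ and $A=n^{-1}\sum_iA_i$. Then

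$$G(\theta,\theta')=\mathsf R(\theta)-\mathsf R(\theta')+A(\phi(\theta))-A(2\phi(\theta)-\phi(\theta')). \tag{12}$$

### 5.1 Proof of Proposition 1

Item 1 follows from $G(\theta,\theta)=0$ and Jensen's inequality.

For item 2, one implication follows from item 1. For the other, suppose that $D(\bar s(\theta),\theta)>0$, and choose $\theta'$ with $\sum_i\int X_i\,\mathrm d\pi_{i,\theta}>0$. By convexity, for $t\in[0,1]$,

$$G(\theta,\theta+t(\theta'-\theta))\ge-\frac1n\sum_i\log\int e^{-tX_i}\mathrm d\pi_{i,\theta}.$$

The right-hand side vanishes at $t=0$ and has a positive derivative there. Hence $\mathcal G(\theta)>0$.

For item 3, $A$ is differentiable at $\phi(\theta)$. By (12), the gradient of $G(\theta,\cdot)$ at $\theta$ is $-\dot F(\theta)$. If $\mathcal G(\theta)=0$, then $\theta$ maximizes $G(\theta,\cdot)$, so this gradient is zero. ∎

### 5.2 Preliminary lemmas

Let $\boldsymbol\pi_\theta=\bigotimes_j\pi_{i(j),\theta}$. Let $\mathbf P_\theta$ be the kernel on $\mathsf Z^N$ that performs one E step of Algorithm 1, including the choice of the batch. For a distribution $\boldsymbol\nu$ on $\mathsf Z^N$, let $\nu_i$ be the average of its marginals over the sites of example $i$.

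The first lemma controls the M step. Under A2(a), it is a classical property of log-concave densities (see Bobkov and Madiman, 2011).

**Lemma 6.** *Assume A2, and let $s=S(\mathbf z)$ be such that $\rho_s$ is defined. Then $N\int D(s,\cdot)\,\mathrm d\rho_s\le d_N$. Under A2(b), the same bound holds for $N\int D(s,\cdot)\,\mathrm d\rho_s+\mathrm{KL}(\rho_s\|\mathcal U)$.*

*Proof.* Set $f=N\mathsf L(s,\cdot)=\sum_j\ell_{i(j)}(z_j,\cdot)$. For $\theta'\in\Theta$ and $t\in(0,1]$, the homothety with center $\theta'$ and ratio $t$ maps $\Theta$ into itself. Therefore

$$\int_\Theta e^{-f}\ge t^d\int_\Theta e^{-f(\theta'+t(\theta-\theta'))}\,\mathrm d\theta.$$

Under (a), this gives $\int e^{(1-t)(f-f(\theta'))}\mathrm d\rho_s\le t^{-d}$. Fix $t<1$ and let $f(\theta')$ decrease to $\inf f$. Then $\inf f$ is finite, and Jensen's inequality gives $\int(f-\inf f)\,\mathrm d\rho_s\le-d\log t/(1-t)$. Now let $t\uparrow1$.

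Under (b), it gives $\int e^{-(f-\inf f)}\mathrm d\mathcal U\ge t^de^{-tNM}$. Take $t=1\wedge d/(NM)$ and use the identity

$$\int(f-\inf f)\,\mathrm d\rho_s+\mathrm{KL}(\rho_s\|\mathcal U)=-\log\int e^{-(f-\inf f)}\mathrm d\mathcal U.\qquad∎$$

**Lemma 7.** *For any $\theta$ and $\boldsymbol\nu$,*

$$\mathcal G(\theta)\le\frac1n\sum_i\mathrm{KL}(\nu_i\|\pi_{i,\theta})+\int D(S(\mathbf z),\theta)\,\boldsymbol\nu(\mathrm d\mathbf z).$$

*Moreover, $\int e^{-ND(S(\mathbf z),\theta)}\boldsymbol\pi_\theta(\mathrm d\mathbf z)\le e^{-N\mathcal G(\theta)}$.*

*Proof.* Fix $\theta'$ with $G(\theta,\theta')>-\infty$. For every $\mathbf z$,

$$\sum_jX_{i(j)}(z_j)\le ND(S(\mathbf z),\theta). \tag{13}$$

For the first claim, we may assume that the relative entropies are finite. By (11), $X_i^-$ is $\nu_i$-integrable and

$$-\log\int e^{-X_i}\mathrm d\pi_{i,\theta}\le\mathrm{KL}(\nu_i\|\pi_{i,\theta})+\int X_i\,\mathrm d\nu_i.$$

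Average over $i$ and apply (13).

For the second claim, (13) and independence bound the integral by $e^{-NG(\theta,\theta')}$. In both cases, optimize over $\theta'$. ∎

The next lemma adapts the usual chain rule argument for tensorization to a random batch.

**Lemma 8.** *Fix $\theta$. Let $\mathcal E_i\ge0$ be functionals of a distribution on $\mathsf Z$ that satisfy Jensen's inequality for mixtures. Suppose that, whenever $\mathrm{KL}(\nu\|\pi_{i,\theta})<\infty$,*

$$\mathrm{KL}(\nu P_{i,\theta}\|\pi_{i,\theta})+\mathcal E_i(\nu)\le\mathrm{KL}(\nu\|\pi_{i,\theta})+\eta_i(\theta). \tag{14}$$

*Then, whenever $\mathrm{KL}(\boldsymbol\nu\|\boldsymbol\pi_\theta)<\infty$,*

$$\mathrm{KL}(\boldsymbol\nu\mathbf P_\theta\|\boldsymbol\pi_\theta)+\frac bn\sum_i\mathcal E_i(\nu_i)\le\mathrm{KL}(\boldsymbol\nu\|\boldsymbol\pi_\theta)+b\,\eta(\theta).$$

*Proof.* Let $\mathbf Z\sim\boldsymbol\nu$, and let $\kappa_j$ be the conditional distribution of $Z_j$ given $Z_{<j}$. By the chain rule,

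$$\mathrm{KL}(\boldsymbol\nu\|\boldsymbol\pi_\theta)=\sum_j\mathbb E\,\mathrm{KL}(\kappa_j\|\pi_{i(j),\theta}).$$

Fix a batch $\mathcal B$, and let $\mathbf Z'$ be the updated configuration. Given $(Z_{<j},Z'_{<j})$, the distribution of $Z'_j$ is $\kappa_jP_{i(j),\theta}$ if $j\in\mathcal B$, and $\kappa_j$ otherwise. By convexity, conditioning on $Z'_{<j}$ alone can only decrease the expected relative entropy. The chain rule and (14) then give

$$\mathrm{KL}(\mathrm{Law}(\mathbf Z')\|\boldsymbol\pi_\theta)\le\mathrm{KL}(\boldsymbol\nu\|\boldsymbol\pi_\theta)+\sum_{j\in\mathcal B}\big(\eta_{i(j)}(\theta)-\mathbb E\,\mathcal E_{i(j)}(\kappa_j)\big).$$

Average over $\mathcal B$, using convexity and $\mathbb P(j\in\mathcal B)=b/N$. Finally, Jensen's inequality gives $\sum_{j:i(j)=i}\mathbb E\,\mathcal E_i(\kappa_j)\ge m\,\mathcal E_i(\nu_i)$. ∎

The first part of the last lemma goes back to Miclo (1997). For $f=\mathrm d\nu/\mathrm d\pi$, set $\mathrm{Hel}^2(\nu,\pi)=\int(\sqrt f-1)^2\mathrm d\pi$.

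**Lemma 9.** *Let $P$ leave $\pi$ invariant, and let $\mathrm{KL}(\nu\|\pi)<\infty$. Set $\delta=\mathrm{KL}(\nu\|\pi)-\mathrm{KL}(\nu P\|\pi)$.*

1. *If $\|Pu\|^2\le(1-\gamma)\|u\|^2$ for all centered $u\in L^2(\pi)$, then $\delta\ge\gamma\,\mathrm{TV}^2(\nu,\pi)$ and $\delta\ge\gamma\,\mathrm{Hel}^2(\nu,\pi)/2$.*
2. *If $P$ is reversible, then $\delta\ge\mathrm{KL}(\nu\|\nu P^2)$.*

*Proof.* Let $(Z,Z')\sim\pi\otimes P$. The density of $\nu P$ with respect to $\pi$ is $f'(Z')=\mathbb E[f(Z)\mid Z']$. Hence $\delta$ is the relative entropy between the two distributions with densities $f(z)$ and $f'(z')$ with respect to $\pi\otimes P$. In the reversible case, their first marginals are $\nu$ and $\nu P^2$, which proves item 2.

Relative entropy dominates the squared Hellinger distance, and conditional expectation is an $L^2$ projection. So

$$\delta\ge\mathbb E\Big[\big(\sqrt{f(Z)}-\sqrt{f'(Z')}\big)^2\Big]\ge\mathrm{Var}_\pi(\sqrt f)-\mathrm{Var}_\pi(P^*\sqrt f)\ge\gamma\,\mathrm{Var}_\pi(\sqrt f).$$

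The last step holds because the adjoint $P^*$ has the same norm as $P$ on centered functions. Finally, $\mathrm{Var}_\pi(\sqrt f)=1-(\int\sqrt f\,\mathrm d\pi)^2$ dominates both $\mathrm{TV}^2$ and $\mathrm{Hel}^2/2$. ∎

### 5.3 Proof of Theorem 2

**The Lyapunov inequality.** Consider the probability measure

$$\Pi(\mathrm d\theta,\mathrm d\mathbf z)\propto e^{-NF(\theta)}\mathrm d\theta\,\boldsymbol\pi_\theta(\mathrm d\mathbf z)=e^{-N\mathsf L(S(\mathbf z),\theta)}\,\mathrm d\theta\prod_j\tilde h_{i(j)}(z_j)\mu(\mathrm dz_j).$$

Denote its marginals by $\Pi_\Theta$ and $\Pi_{\mathsf Z}$. Its conditional distributions are $\boldsymbol\pi_\theta$ and $\rho_{S(\mathbf z)}$. In particular, $\rho_{S(\mathbf z)}$ is defined for $\Pi_{\mathsf Z}$-almost every $\mathbf z$.

Set $H_k=\mathrm{KL}(\mathrm{Law}(\mathbf Z^k)\|\Pi_{\mathsf Z})\ge0$. By (4), $N\Delta_N$ is the relative entropy of $g\otimes\mathrm{Law}(\mathbf Z^0)$ with respect to $\Pi$. Hence $H_0\le N\Delta_N$.

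Suppose that $H_k<\infty$. Then the M step is almost surely defined, and it uses the conditional distribution of $\Pi$. So $H_k$ is also the relative entropy of $\mathrm{Law}(\theta^k,\mathbf Z^k)$ with respect to $\Pi$. Let $\boldsymbol\nu^k$ be the conditional distribution of $\mathbf Z^k$ given $\theta^k$. The chain rule gives

$$H_k=\mathrm{KL}(\mathrm{Law}(\theta^k)\|\Pi_\Theta)+\mathbb E\,\mathrm{KL}(\boldsymbol\nu^k\|\boldsymbol\pi_{\theta^k}). \tag{15}$$

Data processing, applied to the pair $(\theta^k,\mathbf Z^{k+1})$, gives

$$H_{k+1}\le\mathrm{KL}(\mathrm{Law}(\theta^k)\|\Pi_\Theta)+\mathbb E\,\mathrm{KL}(\boldsymbol\nu^k\mathbf P_{\theta^k}\|\boldsymbol\pi_{\theta^k}). \tag{16}$$

Suppose now that (14) holds with functionals $\mathcal E_{i,\theta}$. We may assume $\mathbb E[\eta(\theta^K)]<\infty$. By Lemma 8,

$$H_{k+1}+\frac bn\sum_i\mathbb E\,\mathcal E_{i,\theta^k}(\nu_i^k)\le H_k+b\,\mathbb E[\eta(\theta^k)].$$

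By induction, $H_0,\dots,H_{K_{\max}}$ are finite. Summing over $k$ yields

$$\frac1n\sum_i\mathbb E\,\mathcal E_{i,\theta^K}(\nu_i^K)\le\frac{N\Delta_N}Q+\mathbb E[\eta(\theta^K)]. \tag{17}$$

In addition, Lemma 6 gives, for every $k$,

$$\mathbb E[D(\widehat S^k,\theta^k)]\le d_N/N. \tag{18}$$

**Item 1.** Apply Lemma 7 to $\boldsymbol\nu^k$ and multiply by $1\wedge\tau r(\theta^k)$:

$$(1\wedge\tau r(\theta^k))\,\mathcal G(\theta^k)\le\frac\tau n\sum_ir(\theta^k)\,\mathrm{KL}(\nu_i^k\|\pi_{i,\theta^k})+\mathbb E[D(\widehat S^k,\theta^k)\mid\theta^k].$$

Take expectations and average over $k$. Then use (18), and (17) with $\mathcal E_{i,\theta}=r(\theta)\mathrm{KL}(\cdot\|\pi_{i,\theta})$.

**Item 2.** The centered functions of $L^2(\boldsymbol\pi_\theta)$ form the orthogonal sum, over non-empty sets $C$ of sites, of the spaces $\bigotimes_{j\in C}L_0^2(\pi_{i(j),\theta})$. Here $L^2_0$ denotes the centered functions.

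The update of a batch $\mathcal B$ preserves each of these spaces and does not increase norms. If $\mathcal B$ meets $C$, it multiplies squared norms in that space by at most $1-1/\tau$. This happens with probability at least $b/N$. By convexity of the squared norm, $\mathbf P_\theta$ satisfies item 1 of Lemma 9 with $\gamma=b/(N\tau)$. Summing the difference of (15) and (16) therefore gives

$$\mathbb E\,\mathrm{TV}^2(\boldsymbol\nu^K,\boldsymbol\pi_{\theta^K})\le\tau N^2\Delta_N/Q.$$

Given $(K,\theta^K)$, draw $\widetilde{\mathbf Z}\sim\boldsymbol\pi_{\theta^K}$, and set $\widetilde D=D(S(\widetilde{\mathbf Z}),\theta^K)$. By (18), Markov's inequality and the last display,

$$\mathbb P(\widetilde D>\epsilon/2)\le\frac{2d_N}{N\epsilon}+\sqrt{\tau N^2\Delta_N/Q}.$$

By the second part of Lemma 7,

$$\mathbb P\big(\mathcal G(\theta^K)>\epsilon,\ \widetilde D\le\epsilon/2\big)\le e^{-N\epsilon/2}\le\frac1{N\epsilon}.$$

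Adding these two bounds proves (6).

**Item 3.** By Lemma 9, (14) holds with $\eta_i=0$ and $\mathcal E_{i,\theta}(\nu)=\mathrm{KL}(\nu\|\nu P_{i,\theta}^2)$. This functional satisfies Jensen's inequality by joint convexity. The claims are then (17) and (18). ∎

### 5.4 Proof of Proposition 3

The function $\Psi(s)=-\inf\mathsf L(s,\cdot)$ is finite and convex, and $\Phi(s)$ is a subgradient at $s$. Since $\Phi$ is continuous, $\dot\Psi=\Phi$. By A5, $\Psi$ is $v_{\min}$-strongly convex. Hence $\Phi$ is a bijection, and the conjugate $\Psi^*$ has the $v_{\min}^{-1}$-Lipschitz gradient $\Phi^{-1}$.

Fenchel's equality gives $\Psi^*=\mathsf R\circ\mathsf T\circ\Phi^{-1}$, so (10) satisfies A2(a). Its objective function is $V\circ\Phi^{-1}(\varphi)+\|\varphi\|/N$, so it satisfies A1. Moreover,

$$\int e^{-NF}\le e^{-N\inf V}\int e^{-\|\varphi\|}\mathrm d\varphi,$$

which proves the claim on $\Delta_N$.

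Each $A_i$ is finite on $\mathbb R^q$, and $\dot A_i=\bar s_i\circ\mathsf T\circ\Phi^{-1}$ is $L_i/v_{\min}$-Lipschitz. Below, $\sigma=\Phi^{-1}(\varphi)$.

**Item 1.** Apply the quadratic upper bounds for $\Psi^*$ and $A$ in (12):

$$G(\varphi,\varphi+u)\ge\langle h(\sigma),u\rangle-\frac{\|u\|}N-\frac{1+\bar L}{2v_{\min}}\|u\|^2.$$

Maximizing over $u$ gives $\mathcal G(\varphi)\ge v_{\min}(\|h(\sigma)\|-1/N)_+^2/(2+2\bar L)$. Thus

$$\|h(\sigma)\|^2\le\frac2{N^2}+\frac{4(1+\bar L)}{v_{\min}}\,\mathcal G(\varphi),$$

and (5) concludes.

**Item 2.** The same computation gives $D(s,\varphi)\ge v_{\min}(\|s-\sigma\|-1/N)_+^2/2$. By (18),

$$\mathbb E\|\widehat S^k-\sigma^k\|\le\frac1N+\sqrt{\frac{2q}{v_{\min}N}}. \tag{19}$$

Set $\Lambda=L_{\max}/v_{\min}$. For a unit vector $u$, the variable $Y=\langle u,s_i-\dot A_i(\varphi)\rangle$ satisfies $\int e^{tY}\mathrm d\pi_{i,\varphi}\le e^{\Lambda t^2/2}$ for all real $t$. Hence $\int Y^2\mathrm d\pi_{i,\varphi}\le\Lambda$ and $\int e^{Y^2/(4\Lambda)}\mathrm d\pi_{i,\varphi}\le\sqrt2$. By (11),

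$$\int Y^2\mathrm d\nu\le4\Lambda\,\mathrm{KL}(\nu\|\pi_{i,\varphi})+2\Lambda\log2.$$

Let $f$ be the density of $\nu$, and write $f-1=(\sqrt f-1)(\sqrt f+1)$. The Cauchy–Schwarz inequality bounds $|\int Y\mathrm d\nu|$ by $\mathrm{Hel}(\nu,\pi_{i,\varphi})\,(2\int Y^2\mathrm d\nu+2\int Y^2\mathrm d\pi_{i,\varphi})^{1/2}$. Taking the supremum over $u$,

$$\Big\|\int s_i\,\mathrm d\nu-\dot A_i(\varphi)\Big\|\le\mathrm{Hel}(\nu,\pi_{i,\varphi})\sqrt{\Lambda\big(8\,\mathrm{KL}(\nu\|\pi_{i,\varphi})+5\big)}. \tag{20}$$

Lemma 9 and (17) give $n^{-1}\sum_i\mathbb E\,\mathrm{Hel}^2(\nu^K_i,\pi_{i,\varphi^K})\le2\tau N\Delta_N/Q$. Relative entropy with respect to a product measure is superadditive, and $H_k\le H_0$. So (15) gives $n^{-1}\sum_i\mathbb E\,\mathrm{KL}(\nu_i^k\|\pi_{i,\varphi^k})\le\Delta_N$.

Finally,

$$h(\sigma^k)=\frac1n\sum_i\Big(\dot A_i(\varphi^k)-\int s_i\,\mathrm d\nu_i^k\Big)+\mathbb E[\widehat S^k-\sigma^k\mid\varphi^k].$$

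Bound the first term by (20) and the Cauchy–Schwarz inequality, and the second by (19). ∎

### 5.5 Proof of Proposition 4

Let $\mathbf I=(i(1),\dots,i(N))$. Given $\mathbf I$, the run is Algorithm 1 on $N$ examples with $m=1$. With $g$ uniform, the quantity (4) for this subsample has expectation at most $\Delta^\circ$. Let $\kappa_j^k$ be the distribution of $Z_j^k$ given $(\mathbf I,\theta^k)$. By (17),

$$\frac1N\sum_j\mathbb E\,\mathrm{KL}(\kappa_j^K\|\pi_{i(j),\theta^K})\le\frac{\tau N\Delta^\circ}Q.$$

Let $\pi^\circ_\theta(i,\mathrm dz)=n^{-1}\pi_{i,\theta}(\mathrm dz)$. Let $\bar\nu^k$ be the distribution of $(i(j),Z_j^k)$ given $\theta^k$, averaged over $j$. The proof of Lemma 7, applied on $[n]^\star\times\mathsf Z$, gives

$$\mathcal G^\circ(\theta^k)\le\mathrm{KL}(\bar\nu^k\|\pi^\circ_{\theta^k})+\mathbb E[D(\widehat S^k,\theta^k)\mid\theta^k].$$

Write $\mathcal I$ for mutual information. By convexity and the chain rule,

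$$N\,\mathbb E\,\mathrm{KL}(\bar\nu^k\|\pi^\circ_{\theta^k})\le\sum_j\mathcal I(i(j);\theta^k)+\sum_j\mathbb E\,\mathrm{KL}(\kappa_j^k\|\pi_{i(j),\theta^k}).$$

The indices are independent, so

$$\sum_j\mathcal I(i(j);\theta^k)\le\mathcal I((\mathbf I,\mathbf Z^k);\theta^k)\le\mathbb E\,\mathrm{KL}(\rho_{\widehat S^k}\|\mathcal U).$$

Combining these four displays with the second part of Lemma 6 proves the first claim.

For the second claim, let $\theta'$ minimize $\mathsf L(\bar s(\theta),\cdot)$, and set $D_0=D(\bar s(\theta),\theta)$. Under $\pi_\theta^\circ$, the variable $X_i(z)$ has mean $D_0$. Strong convexity gives $\|\theta'-\theta\|^2\le2D_0/\varkappa$, so $X_i^2\le2\Gamma^2D_0/\varkappa$. Testing at $\theta+t(\theta'-\theta)$ and applying Hoeffding's lemma gives

$$\mathcal G^\circ(\theta)\ge tD_0-t^2\Gamma^2D_0/\varkappa,\qquad t\in[0,1].$$

Take $t=1\wedge\varkappa/(2\Gamma^2)$. ∎

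### 5.6 Proof of Theorem 5

In each case we draw the model at random, with $\phi$ fixed and $\mathsf R=0$. A lower bound on the averaged error then holds for at least one model.

#### Item 1

**The model.** Set

$$a=\frac{4n\epsilon}d,\qquad\alpha=1\wedge a,\qquad\beta=1\vee a,\qquad w=\alpha e^{6\beta},\qquad T=\Big\lfloor\frac\Delta{4e^6\epsilon}\Big\rfloor.$$

For $c$ small enough, $T\ge8$. Treating the cases $a<1$ and $a\ge1$ separately gives

$$\log(1+w)\le e^6a,\qquad\sum_{j\ge0}\big(1\wedge we^{-\beta j}\big)\le2e^6\alpha. \tag{21}$$

Let $\mathcal J_t$ be the set of the $2^t$ intervals of length $3^{-t}$ at level $t$ of the middle-thirds Cantor construction. Their left endpoints are even multiples of $3^{-t}$.

The components of $\phi$ are indexed by the pairs $(l,J)$, where $l\in[d]^\star$, $J\in\mathcal J_t$ and $1\le t\le T$. They are the concave functions

$$\phi_{l,J}(\theta)=-\beta\,3^t\operatorname{dist}(\theta_l,J).$$

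Take $\mathsf Z=\{0,1\}^q$ with the counting measure, and $s_i(z)=z$. Then A2(a) holds.

Independently for each coordinate $l$, draw a uniform nested sequence $[0,1]=J_{l,0}\supset\dots\supset J_{l,T}$ with $J_{l,t}\in\mathcal J_t$. Draw also independent uniform *owners* $\iota_{l,t}\in[n]^\star$ for $1\le t\le T$. Set $\tilde h_i(z)=w^{|z|}$, where $|z|$ counts the non-zero entries, if $z$ is supported on the pairs $(l,J_{l,t})$ owned by $i$. Otherwise set $\tilde h_i(z)=0$.

Under $\pi_{i,\theta}$, the entries owned by $i$ are independent Bernoulli variables with odds $we^{\phi_{l,J}(\theta)}$. Write $u_{l,t}=3^t\operatorname{dist}(\theta_l,J_{l,t})$. By (21),

$$0\le-F(\theta)=\frac1n\sum_{l,t}\log(1+we^{-\beta u_{l,t}})\le4e^6T\epsilon\le\Delta. \tag{22}$$

In particular, A1 holds. Let $\chi_i=\delta_0$, so that $\mathcal F\equiv0$. Let $P_{i,\theta}(z,\cdot)=(1-1/\tau)\delta_z+\pi_{i,\theta}/\tau$. By convexity, A3 holds with $r=1/\tau$ and $\eta=0$.

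**The stationarity gap.** Choose $\theta'$ with $\theta'_l\in J_{l,T}$ for all $l$. Then

$$n\,\mathcal G(\theta)\ge n\,G(\theta,\theta')=\sum_{l,t}\log\frac{1+we^{-\beta u_{l,t}}}{1+we^{-2\beta u_{l,t}}},$$

and all the terms are non-negative.

We have $u_{l,0}=0$ and $u_{l,t+1}\le3u_{l,t}+2$. So if $u_{l,T}\ge1$, some $u_{l,t}$ lies in $[1,5]$. For this $t$, the number $y=we^{-\beta u_{l,t}}$ is at least $\alpha e^\beta$. The corresponding term is therefore at least

$$\log\frac{1+y}{1+ye^{-\beta}}\ge\log\frac{1+\alpha e^\beta}{1+\alpha}\ge\frac{\alpha\beta}{1+\alpha}\ge\frac a2.$$

The first inequality is monotonicity in $y$, and the second is concavity of the logarithm. Hence

$$\mathcal G(\theta)\ge\frac{2\epsilon}d\,\#\{l:u_{l,T}\ge1\}. \tag{23}$$

It remains to prove that, for each $l$, the output satisfies $u_{l,T}<1$ with probability less than $1/2$.

**The progress of the algorithm.** Fix $l$. Condition on the internal randomness of the algorithm and on the hidden variables of the other coordinates. Generate each answer from fresh independent coins.

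For $x\in[0,1]$, order the intervals of $\mathcal J_t$ by their centers on each side of $x$, starting from $j=0$. The $j$-th interval on either side is at distance at least $j3^{-t}$ from $x$. By (21),

$$\sum_{J\in\mathcal J_t}\big(1\wedge we^{-\beta3^t\operatorname{dist}(x,J)}\big)\le4e^6\alpha. \tag{24}$$

Let $\Lambda_k$ be the deepest level of coordinate $l$ with a non-zero entry in the first $k$ answers, or zero if there is none. Fix a sequence $0=t_0\le t_1\le\dots\le t_Q\le T$. Consider a modified run in which the entries of coordinate $l$ at levels above $t_k$ are erased from answer $k$. On the event $\{\Lambda_k=t_k\text{ for all }k\}$, the modified run coincides with the true run.

Let $\mathcal H_k$ be generated by the coins of the first $k$ calls and by $(J_{l,t},\iota_{l,t})$ for $t\le t_k$. In the modified run, query $k$ is $\mathcal H_{k-1}$-measurable and answer $k$ is $\mathcal H_k$-measurable.

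Suppose that $t_k>t_{k-1}$. Given $\mathcal H_{k-1}$, the owner $\iota_{l,t_k}$ is uniform. Independently, $J_{l,t_k}$ is uniform among $2^{t_k-t_{k-1}}$ intervals. By (24), the conditional probability that answer $k$ shows level $t_k$ is at most

$$\kappa\,2^{-(t_k-t_{k-1})},\qquad\kappa\stackrel{\rm def}{=}\frac{4e^6\alpha}{\tau n}.$$

A point is at distance less than $3^{-T}$ from at most two intervals of $\mathcal J_T$. So, given $\mathcal H_Q$, the modified output has $u_{l,T}<1$ with probability at most $2\cdot2^{t_Q-T}\le2(3/2)^{t_Q-T}$.

Multiply these conditional bounds and sum over all the sequences $(t_k)$:

$$\mathbb P(u_{l,T}<1)\le2\Big(\frac23\Big)^T\Big(1+\kappa\sum_{v\ge1}\Big(\frac34\Big)^v\Big)^Q\le2\Big(\frac23\Big)^Te^{3\kappa Q}.$$

Since $T\ge8$, this is less than $1/2$ as soon as $3\kappa Q\le T/5$, that is,

$$Q\le\frac{\tau T}{60e^6}\Big(n\vee\frac d{4\epsilon}\Big).$$

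For $c$ small enough, this follows from the hypothesis on $Q$. By (23), $\mathbb E[\mathcal G(\hat\theta)]>\epsilon$.

#### Item 2

Use the same model with $T=8$ and the kernels $P_{i,\theta}(z,\cdot)=(1-1/\tau)\delta_z+\delta_0/\tau$. By convexity, A3 holds with $r=1/\tau$ and $\eta_i=\mathrm{KL}(\delta_0\|\pi_{i,\theta})/\tau$. By (22), $\tau\eta=-F\le32e^6\epsilon$.

Every answer is zero, so the output is independent of the hidden variables. The bound of item 1 with $Q=0$ applies.

#### Item 3

**The model.** Take $c\le1/16$, so that $n\Delta\ge16$. Set $\beta=4n\epsilon$ and $T=\lfloor n\Delta/4\rfloor$. Let $\mathsf Z=\{0,\dots,T\}$ with the counting measure, let $\phi(\theta)=\beta\,(1+\theta_1,\,2-\theta_1)$, and let $\chi_i=\delta_0$.

Draw $\iota\in[n]^\star$ and $\omega\in\{1,2\}$ uniformly and independently. For $i\ne\iota$, let $\tilde h_i=\mathbb 1_{\{0\}}$, $s_i=0$ and $P_{i,\theta}(z,\cdot)=\delta_0$. For example $\iota$, let $\tilde h_\iota(z)=4^z$. Its statistic is zero, except that $s_\iota(T)$ is the $\omega$-th basis vector of $\mathbb R^2$.

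Then A1 and A2(a) hold, $\mathcal F\equiv0$, and

$$-nF_\star\le(T+1)\log4+2\beta\le n\Delta.$$

With probability $15/\tau\le1/2$, the kernel $P_{\iota,\theta}$ attempts a Metropolis move with a uniform $\pm1$ proposal. Otherwise it stays in place. It is reversible, with non-negative spectrum.

We have $\pi_{\iota,\theta}(T)\ge3/4$. So a non-empty set $C$ of mass at most $1/2$ has a largest element $z<T$, and $\pi_{\iota,\theta}(C)\le\frac43\pi_{\iota,\theta}(z)$. The Metropolis kernel moves from $z$ to $z+1$ with probability $1/2$. Its conductance is therefore at least $3/8$.

Cheeger's inequality states that the spectral gap of a finite reversible chain is at least half its squared conductance (Sinclair and Jerrum, 1989). So the gap of $P_{\iota,\theta}$ is at least $(15/\tau)(9/128)\ge1/\tau$, and A4 holds.

**The stationarity gap.** Call $\theta$ *wrong* if $\omega=1$ and $\theta_1\le1/2$, or if $\omega=2$ and $\theta_1\ge1/2$. From a wrong point, $\phi_\omega$ can be increased by at least $\beta/2$. Moreover, $\pi_{\iota,\theta}(\{z<T\})\le e^{-\beta}/3$. Since $n\epsilon\ge1$,

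$$n\,\mathcal G(\theta)\ge-\log\big(e^{-\beta}/3+e^{-\beta/2}\big)\ge\beta/2-\log(4/3)>n\epsilon.$$

**The progress of the algorithm.** Consider the null run, in which every observed statistic is zero. It is independent of $\iota$, of $\omega$ and of the coins of the kernels. Its output is wrong with probability at least $1/2$. On average, it makes at most $Q/n$ calls to example $\iota$.

The true run can differ from the null run only if state $T$ is reached. This requires at least $T$ Metropolis attempts among those calls. By Markov's inequality, it has probability at most $15Q/(\tau nT)$.

Since $T\ge n\Delta/8$, this probability is at most $1/8$ when $Q\le\tau n^2\Delta/960$. The true output is then wrong with probability at least $3/8$. ∎
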